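\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\HR}{\mathcal{H}}

\begin{document}
\title{Cooperative Localization of Heterogeneous Swarms with Drifting Odometry: The Optimal Small-Noise Error Order on Every Bounded-Degree Topology}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how accurately a swarm with mixed range, bearing and relative position sensors can localize itself when every odometer drifts. The measurement graph is any weakly connected graph of bounded degree, each link is uniformly excited, and all readings carry independent Gaussian noise of level $\sigma$. Consider a robot $h$ hops from the anchor, with $\sigma\log^3(2h)$ small. Its minimax mean-square attitude error has order $\sigma^2\HR$, where $\HR$ is the effective resistance to the anchor computed from the square root of the graph Laplacian. The position error has the same order in a workspace of fixed radius. Both statements hold for yaw-only and for full three-dimensional rotations. The quantity $\HR$ is $O(\log 2h)$ on every graph, and is bounded if the neighborhoods of the robot and the anchor grow at a superlinear polynomial rate. In the yaw-only model, a nearest-neighbor filter storing $O(\log n)$ numbers at each of the $n$ robots attains this order for yaw and height, in truncated mean square, when $\sigma^2\log n$ is small.
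\end{abstract}

\section{Introduction}
Cooperative localization (CL) gives a swarm a common frame where no external positioning is available. Each robot must find its pose relative to an anchor, although it senses only a few neighbors and may carry no relative sensor at all. Ze \emph{et al.}~\cite{ze} recently showed that odometry removes the need for multi-neighbor geometric conditions. If each neighboring pair moves richly enough for relative localization (RL), then a weakly connected measurement graph suffices for CL. Their analysis treats odometry as exact, so that the unknown frame offsets are constant. Real odometers drift, and a weakly connected graph may place a robot many hops from the anchor.

Existing accuracy laws mostly concern linear models or special graphs. For example, the best linear estimator from relative measurements has variance proportional to the effective resistance~\cite{bh}, which equals the hop count on a tree. Odometry can be included as edges of a space-time graph~\cite{brh}. The steady-state covariance of a centralized filter is known for a linearized model with absolute heading sensors~\cite{mr}. In such linear models an inverse square root of the Laplacian emerges from the Riccati equation, and we claim no novelty for that. Other studies treat the composition of noisy poses along a path~\cite{kb}, observability under drift~\cite{drift}, or synchronization over compact groups on lattices~\cite{abbe}. Spatially invariant local feedback on a ring has variance proportional to the number of nodes~\cite{bamieh}, even with one extra state per node~\cite{tegling}.

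These results do not transfer to a heterogeneous swarm. A relative pose computed from noisy ranges or bearings generally has a bias of order $\sigma^2$, which survives time averaging and can accumulate over $h$ hops. Moreover, poses do not commute, and a hop-by-hop solution is a useful linearization point only while $\sigma^2h\ll1$. What accuracy, then, does a given weakly connected topology support?

We answer this question for bounded degree, Gaussian noise and uniformly excited links. The answer is expressed by the \emph{half-resistance} $\HR_{i0}$ between robot $i$ and the anchor.
\begin{enumerate}
\item If $\sigma\log^3(2h)$ is small, an explicit estimator has mean-square attitude error $O(\sigma^2\HR_{i0})$. Its mean-square position error is $O(D^2\sigma^2\HR_{i0})$ in a region of radius $D$. The number of robots is unrestricted (Theorem~\ref{upper}).
\item For yaw-only rotations and small $\sigma^2\log n$, a recursive nearest-neighbor filter attains the order $\sigma^2\HR_{i0}$ for yaw and height in an unbounded workspace (Theorem~\ref{filter}).
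\item In this noise range, no estimator improves on the order $\sigma^2\HR_{i0}$ in the worst case (Theorem~\ref{lower} and Corollary~\ref{minimax}).
\end{enumerate}
We also show that $\HR_{i0}$ always lies between a constant and a multiple of $\log(2h)$. In worst-case mean-square attitude error, a bare chain is therefore within a logarithmic factor of the best topology of bounded degree.

The estimator combines three known devices: imaginary noise for bias removal~\cite{stef}, block averaging from lattice gauge theory~\cite{balaban}, and averaging over random paths~\cite{abbe,lp}. The step that reaches arbitrary graphs is a new family of random routes whose overlap is controlled by $\HR_{i0}$.

\textbf{Notations:} $|\cdot|$ is the Euclidean or Frobenius norm, $|\cdot|_\infty$ is the largest modulus of an entry, and $\|Z\|_p=(\E|Z|^p)^{1/p}$. The vector $\bm1_v$ is the indicator of robot $v$. Transposition never includes complex conjugation. Positive constants $c,C$ depend only on the parameters $d,\kappa,\varsigma$ introduced below and may change between occurrences. We write $a\asymp b$ for $cb\le a\le Cb$.

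\section{Preliminaries and problem formulation}
\subsection{Robot model}
Consider robots $0,\dots,n-1$, with $n\ge2$ and robot $0$ as the anchor. At sampling instant $t\in\mathbb N$, robot $v$ has pose
\[
X_v(t)=\begin{bmatrix}\bm R_v(t)&\bm p_v(t)\\0&1\end{bmatrix}.
\]
In the \emph{yaw-only model} of~\cite{ze}, $\bm R_v$ is a rotation about the vertical axis. In the \emph{full model} it is any element of $SO(3)$. The motion satisfies
\[
X_v(t+1)=X_v(t)\exp\bm u_v(t),
\]
and the odometer reads the four or six coordinates of the twist $\bm u_v(t)$. Robots are points, and the motion is deterministic and unknown.

\subsection{Measurement topology and communication topology}
Let $\bm q_{vw}=\bm R_v^T(\bm p_w-\bm p_v)$. For each edge $(v,w)$ of the directed measurement graph $\mathcal G_m$, robot $v$ reads one of
\[
\bm q_{vw},\qquad |\bm q_{vw}|,\qquad \bm q_{vw}/|\bm q_{vw}|
\]
at every instant. The type may vary from edge to edge. Every scalar reading, including odometry, has additive $\mathcal N(0,\sigma^2)$ noise. These noises are independent, and $0<\sigma\le1$ is known. The communication graph $\mathcal G_c$ is the undirected graph underlying $\mathcal G_m$. Its edges are called \emph{links}, and its Laplacian is $\Lap\in\mathbb R^{n\times n}$.

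\begin{assumption}\label{top}
$\mathcal G_m$ is weakly connected, and every robot has at most $d$ neighbors in $\mathcal G_c$.
\end{assumption}

\begin{definition}
The half-resistance between robots $i\ne j$ is
\[
\HR_{ij}=(\bm1_i-\bm1_j)^T\Lap^{-1/2}(\bm1_i-\bm1_j),
\]
where negative powers of $\Lap$ act on vectors of zero sum.
\end{definition}

For a robot $v$ and an integer $k\ge0$, put $u=(\Lap+4^{-k}I)^{-1}\bm1_v$. The spectrum of $\Lap$ lies in $[0,2d]$, so
\begin{equation}\label{green}
g_k(v):=u_v=u^T\Lap u+4^{-k}|u|^2\ge\frac1{2d+1}.
\end{equation}
The next lemma splits $\HR_{ij}$ into one contribution from each end.

\begin{lemma}\label{graph}
Under Assumption~\ref{top}, let $i$ and $j$ be $h\ge1$ hops apart, and let $J=\lfloor\log_2h\rfloor$. Then
\begin{equation}\label{local}
\HR_{ij}\asymp\sum_{k=0}^J2^{-k}\big(g_k(i)+g_k(j)\big).
\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] $c\le\HR_{ij}\le C\log(2h)$.
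\item[(b)] If $\mathcal G_c$ is a chain, then $\HR_{ij}\asymp\log(2h)$.
\item[(c)] Suppose that, for $1\le r\le h$, the balls of $r$ hops about $i$ and $j$ each contain at least $\beta r^{1+\gamma}$ robots, where $\beta,\gamma>0$. Then $\HR_{ij}$ is bounded in terms of $d,\beta,\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x=\bm1_i-\bm1_j$. By the spectral theorem, $\HR_{ij}=\frac2\pi\int_0^\infty F(\omega)\,d\omega$, where
\[
F(\omega)=x^T(\Lap+\omega^2I)^{-1}x
=\max_{\varphi\ne0}\frac{(\varphi_i-\varphi_j)^2}{\varphi^T\Lap\varphi+\omega^2|\varphi|^2}.
\]
The function $F$ decreases. It is at most $2/\omega^2$, and at most $h$ by Cauchy--Schwarz along a shortest path. Also $F(2^{-k})\le2g_k(i)+2g_k(j)$. Splitting the integral at $1,2^{-1},\dots,2^{-J}$ and using $g_0\ge c$ gives the upper bound in \eqref{local}.

For the lower bound, take $u$ from \eqref{green} with $v=i$ and $k\le J$, and set $\varphi_w=u_w\max\{0,1-\mathrm{dist}(i,w)/h\}$. Then $\varphi_i-\varphi_j=g_k(i)$ and
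\[
\varphi^T\Lap\varphi\le2u^T\Lap u+2dh^{-2}|u|^2 .
\]
Since $h^{-2}\le4^{-k}$, this gives $F(2^{-k})\ge cg_k(i)$. The same holds for $j$. Now integrate over the intervals $[2^{-k-1},2^{-k}]$.

Suppose the ball of $r$ hops about $v$ contains $V$ robots. One of them has $u_w^2\le|u|^2/V$, and $u_v\le u_w+(r\,u^T\Lap u)^{1/2}$. Cauchy--Schwarz and \eqref{green} yield $g_k(v)\le r+4^k/V$. Taking $r=2^k$, for which $V\ge r$, proves (a). Taking $r=\lceil4^{k/(2+\gamma)}\rceil$ proves (c). On a chain, the test function $\max\{0,1-2^{-k}\mathrm{dist}(v,\cdot)\}$ gives $g_k(v)\ge c2^k$, which proves (b).
\end{proof}

\subsection{Objective of RL and CL}
Time is divided into \emph{rounds} of $\varsigma$ samples. RL estimates $X_v^{-1}X_w$ for a link at the start of a round, from the readings of that round. CL estimates
\[
X_i^{-1}X_0=\begin{bmatrix}\bm R_{i0}&\bm q_{i0}\\0&1\end{bmatrix}
\]
at the start of the last completed round, from all readings so far. From now on, $h$ is the hop distance between $i$ and the anchor.

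\section{Relative localization}
In this section, we write the pairwise estimates as holomorphic functions of the noise and use this to remove their bias.

\subsection{Observation equations}
We use linear observation equations of the kind in~\cite{ze}. Assign to each link one of its sensors, say that of $v$ observing $w$. Let $(\bm R,\bm q)$ be the blocks of $X_v^{-1}X_w$ at the start $t_0$ of a round. Let $\bm a_t,\bm b_t$ be the displacements of $v,w$ since $t_0$, each in its own frame at $t_0$. Then
\[
\bm z_t:=\bm R_v(t_0)^T\bm R_v(t)\bm q_{vw}(t)=\bm q+\bm R\bm b_t-\bm a_t .
\]
With $\bm\phi_t=\bm z_t/|\bm z_t|$, position, bearing and range sensors give, respectively,
\begin{align*}
\bm q+\bm R\bm b_t&=\bm a_t+\bm z_t,\\
\bm\phi_t\times(\bm q+\bm R\bm b_t)&=\bm\phi_t\times\bm a_t,\\
2\bm b_t^T\bm R^T\bm q-2\bm a_t^T(\bm q+\bm R\bm b_t)&=|\bm z_t|^2-|\bm z_{t_0}|^2\\
&\quad-|\bm a_t|^2-|\bm b_t|^2 .
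\end{align*}
Let $\bm\Theta$ list the entries of $\bm q$ and $\bm R$ and, for a range sensor, those of $\bm R^T\bm q$. In the yaw-only model, $\bm R$ contributes only the cosine and sine of the yaw, and the repeated vertical entry of $\bm R^T\bm q$ is omitted. Stacking one round gives $\bm\Phi\bm\Theta=\bm y$, where $\bm\Phi$ and $\bm y$ are entire functions of the readings.

\begin{assumption}\label{exc}
There is $\kappa\in(0,1)$ such that, for all robots, links and rounds, the noise-free data satisfy $|\bm u_v|\le1$, $\kappa\le|\bm q_{vw}|\le1/\kappa$ and $\bm\Phi^T\bm\Phi\succeq\kappa I$.
\end{assumption}

Such a motion is called \emph{admissible}. It is \emph{strictly admissible} if $|\bm u_v|\le1/2$ and the other inequalities hold with $2\kappa$ in place of $\kappa$.

\begin{remark}\label{exist}
Assumption~\ref{exc} is a full-rank condition like that of~\cite{ze}, renewed in every round because of drift. It can be met on every topology if $\varsigma\ge16$ and $\kappa\le\kappa_0(d,\varsigma)$. Indeed, $\bm\Theta$ has at most $15$ entries, and no nonzero $\bm\Theta$ solves the homogeneous equation for all $(\bm a_t,\bm b_t)$. Each generic sample therefore raises the rank until it is full. Color $\mathcal G_c$ properly with $d+1$ colors. Let each color follow its own generic $\varsigma$-periodic trajectory, at constant attitude, in one ball of radius $1/4$. Only finitely many link geometries occur, so this motion is strictly admissible for small $\kappa$.
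\end{remark}

\subsection{Complex readings}
Form a space-time graph with one node for each robot and round. A node $a$ carries the pose $X_a$ at the start of its round. Each edge $e=(a,b)$ receives an estimate $Y_e$ of $X_a^{-1}X_b$. For a link, $Y_e$ is the homogeneous matrix filled from $(\bm\Phi^T\bm\Phi)^{-1}\bm\Phi^T\bm y$, without projection onto the rotations. For consecutive rounds of one robot, $Y_e$ is the product of the exponentials of the odometry readings. A reversed edge receives $Y_e^{-1}$.

\begin{lemma}\label{holo}
Under Assumption~\ref{exc} there is $\rho\ge c$ with the following property. Perturb the noise-free readings of an edge $e=(a,b)$ by a complex vector $\zeta$ with $|\zeta|_\infty<2\rho$. Then $Y_e$ and $Y_e^{-1}$ are holomorphic in $\zeta$ and bounded by $C$, and $Y_e=X_a^{-1}X_b$ at $\zeta=0$.
\end{lemma}

\begin{proof}
The noise-free readings are bounded, so $\bm\Phi^T\bm\Phi$ changes by at most $C\rho$. For small $\rho$ its inverse is bounded and holomorphic, and so is $Y_e$. At $\zeta=0$ the equations are exact and $X_a^{-1}X_b$ has a bounded inverse. By Cauchy's estimate, $Y_e^{-1}$ remains bounded after $\rho$ is decreased.
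\end{proof}

From a reading $z$ we make $m$ complex copies. Draw independent standard normals $\xi'_l,\xi''_l$ for $1\le l\le m$, let $\bar\xi'$ be the mean of the $\xi'_l$, and set
\begin{equation}\label{copies}
z_l=z+s(\xi'_l-\bar\xi')+\mathrm is\xi''_l,\qquad s=\sigma\sqrt m .
\end{equation}
The real parts of the errors have covariance $\sigma^2+s^2(\delta_{ll'}-1/m)=s^2\delta_{ll'}$. The errors are thus independent \emph{circular Gaussians of level $s$}, meaning that their real and imaginary parts are independent $\mathcal N(0,s^2)$ variables. Also $\E[z_l\mid z]=z$.

The real term in \eqref{copies} is Gaussian data splitting~\cite{fission}. The imaginary term is the device of~\cite{stef}: under rotation-invariant noise, the mean of a holomorphic function is its value at zero. Our functions are holomorphic only near zero, and the proofs below account for this.

\section{Integrated cooperative localization}
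In this section, we construct the CL estimator and bound its error in both rotation models.

Let $D\ge1$ be a known number such that, during the last $9h$ rounds, all robots within $h$ hops of $i$ or of the anchor stay in one ball of radius $D$. By Assumption~\ref{exc}, $D=Ch$ is always valid. Place the origin at the center of the ball, and divide the translation column of every $X_a$ and $Y_e$ by $D$. This is a conjugation, so it respects products. After it, all poses used below and their inverses are bounded by $C$.

\subsection{Cooperative localization estimator}
\subsubsection{Route design}
Fix a closed depth-first tour of a spanning tree of $\mathcal G_c$. It has $2(n-1)$ positions and contains each robot at most $d$ times. Mark one position of each robot.

Let $v\in\{i,0\}$ and $0\le k\le J=\lfloor\log_2h\rfloor$, and take $u$ from \eqref{green}. The vector $\mu=4^{-k}u$ sums to one and is nonnegative by the maximum principle. Start a walk at $v$. From a robot $w$, it steps to a neighbor $w'$ with weight $\max\{0,u_w-u_{w'}\}$, or it ends its descent with weight $\mu_w$. After the descent it follows the tour from the marked position of its current robot. Stop the walk after $2^k$ steps in total, and retrace it to $v$. Call this closed walk the \emph{excursion} $E_k^v$.

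With independent excursions and a fixed shortest path $\pi$ from $i$ to $0$, the random route is the concatenation
\[
\Gamma=E_0^i\,E_1^i\cdots E_J^i\;\pi\;E_J^0\cdots E_1^0\,E_0^0 .
\]
It has $h+2^{J+3}-3\le9h$ positions. Duplicate some positions, each at most once, to raise their number to the nearest power of two, $2^{K+1}$.

The route and the last $2^K\le9h$ rounds form a grid, called the \emph{strip}, with $2^{K+1}$ columns and $2^K$ rows. Row $r$ is the round that lies $r$ rounds before the last completed one. The two corners in row $0$ carry $X_i$ and $X_0$. An edge between duplicated columns receives $Y_e=I$. Every other edge receives its estimate $Y_e$, computed from copies \eqref{copies} that no other edge uses. An excursion visits each robot at most $2(d+1)$ times, and a reading is needed at most three times per column of its robot. Hence $m=30(d+1)(J+1)$ copies suffice.

\subsubsection{Block averaging}
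The following step adapts~\cite{balaban}. Partition the grid into $2\times2$ blocks. In each block fix a root, and a shortest path within the block from the root to each node. The two corners of row $0$ are always chosen as roots.

Let $a,b$ be adjacent blocks, with $b$ following $a$ in a coordinate direction. Each of the four nodes of $a$ determines a path. It runs from the root of $a$ to that node, takes two straight steps into $b$, and returns along the fixed path to the root of $b$. Multiply the edge estimates along each path, and let $Y_{(a,b)}$ be the arithmetic mean of the four products.

The blocks now form a grid with half the side lengths. After $K$ steps a single edge remains. Let $\hat Y$ be its matrix, replaced by $0$ if the computation is undefined or its norm exceeds a sufficiently large constant.

\subsubsection{Output}
Average over the route and the artificial noise:
\begin{equation}\label{estimator}
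\hat X=\operatorname{Re}\E[\hat Y\mid\text{readings}].
\end{equation}
Let $\hat{\bm R}_{i0}$ be a rotation of the model nearest to the upper left block of $\hat X$. Let $\hat{\bm q}_{i0}$ be $D$ times its translation column.

\subsection{Error analysis}
We first bound the overlap of the routes, and then show that each strip is linear up to a small remainder.

\begin{lemma}\label{route}
Let $\nu_k^v(w)$ be the expected number of visits of $E_k^v$ to robot $w$. Then $|\nu_k^v|^2\le Cg_k(v)$.
\end{lemma}

\begin{proof}
Regard $u_w-u_{w'}$ as a current on the links. The equation $\Lap u=\bm1_v-\mu$ says that
\[
\bm1_v(w)+\text{inflow}(w)=\text{outflow}(w)+\mu_w .
\]
By induction in decreasing order of $u$, the untruncated descent visits $w$ with probability $\bm1_v(w)+\text{inflow}(w)$ and ends there with probability $\mu_w$. Its vector of expected visits thus has squared norm at most $2+2d\,u^T\Lap u$.

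Now follow the tour for $2^k$ further steps. The expected visits to tour positions form a sum of $2^k$ cyclic shifts of a vector of norm $|\mu|$. Collecting positions by robot multiplies the squared norm by at most $d$. This part therefore has squared norm at most $d4^k|\mu|^2=d4^{-k}|u|^2$. Truncation lowers the visit counts, and retracing at most doubles them. The claim follows from \eqref{green}.
\end{proof}

Fix the route. For an edge $e=(a,b)$ of the strip with noise vector $\zeta_e$, define
\begin{equation}\label{edge}
A_e(\zeta_e)=X_aY_eX_b^{-1}-I .
\end{equation}
By Lemma~\ref{holo}, $A_e(\zeta_e)=T_e\zeta_e+O(|\zeta_e|^2)$ for $|\zeta_e|_\infty\le\rho$, where $T_e$ is a complex-linear map of norm at most $C$. The vectors $\zeta_e$ are independent circular Gaussians of level $s$.

We use Bernstein's inequality in the following form, obtained by integrating~\cite[Thm.~2.8.2]{versh}. If the $Z_e$ are independent and centered, with $\|Z_e\|_p\le\tau p$ for all $p\ge1$, then for real weights $w_e$,
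\begin{equation}\label{bern}
\Big\|\sum_ew_eZ_e\Big\|_p\le C\tau\big(\sqrt p\,|w|+p\,|w|_\infty\big).
\end{equation}
It applies entrywise to complex $4\times4$ matrices.

\begin{lemma}\label{strip}
Suppose $s(K+1)\le c_0$, where $c_0>0$ is a small constant. There are real weights $f_e$, depending only on $K$, such that
\[
\Big\|X_i\hat YX_0^{-1}-I-\sum_ef_eT_e\zeta_e\Big\|_2\le Cs^2(K+1)^2 .
\]
They satisfy $|f_e|\le C/(1+\varrho_e)$, where $\varrho_e$ is the grid distance from $e$ to the nearer corner of row $0$.
\end{lemma}

\begin{proof}
\emph{Step 1: the error recursion.} Orient the edges in the coordinate directions, and suppose $Y_e=X_a^{-1}(I+A_e)X_b$ on the current grid. For a block $a$, let $S_a$ be the mean of the signed sums of $A$ along its four root paths. Assign to the block the matrix $(I+S_a)^{-1}X_{\mathrm{root}(a)}$.

The matrices $X$ telescope along paths. Relative to the two roots, the mean of the four products is therefore
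\[
H=I+S_a+(QA)_{(a,b)}-S_b+O(|A|^2),
\]
where $QA$ is the mean of the sums of $A$ over the four straight two-step paths. Relative to the block matrices, the new error is
\begin{equation}\label{rec}
A'=(I+S_a)^{-1}H(I+S_b)-I=QA+\Psi(A).
\end{equation}
Each component of $\Psi$ is one of finitely many functions of the edges within two adjacent blocks. These functions are holomorphic near $0$ and vanish there to second order.

Write $A^{(k)}$ for the errors after $k$ steps. Let $S_k$ and $S'_k$ be the values of $S$, formed from $A^{(k)}$, in the two corner blocks. The final matrix is $X_i^{-1}UX_0$, where
\begin{align}
U={}&(I+S_0)\cdots(I+S_{K-1})(I+A^{(K)})\notag\\
&\times(I+S'_{K-1})^{-1}\cdots(I+S'_0)^{-1}.\label{prod}
\end{align}
By induction, a component of $Q^l$ averages $4^l$ parallel straight paths of length $2^l$. Its coefficients lie in $[0,2^{-l}]$ and sum to $2^l$. Their squares therefore sum to at most one.

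\emph{Step 2: truncation.} Fix a small $\delta\le\rho$. Let $\chi$ project each noise coordinate, or each edge matrix, onto the ball of radius $\delta$. For the analysis, redefine
\begin{align*}
A^{(0)}_e&=T_e\zeta_e+N^{(0)}_e,& N^{(0)}_e&=A_e(\chi\zeta_e)-T_e\chi\zeta_e,\\
A^{(k)}&=QA^{(k-1)}+N^{(k)},& N^{(k)}&=\Psi(\chi A^{(k-1)}).
\end{align*}
These equal the true errors when no projection is active. In all cases the $N^{(k)}_e$ are bounded, and
\begin{equation}\label{duhamel}
A^{(k)}=Q^kT\zeta+\sum_{j=0}^kQ^{k-j}N^{(j)} .
\end{equation}
The variable $N^{(j)}_e$ depends only on the noise within the two level-$j$ blocks that $e$ joins. Parallel edges of level $j$ therefore split by parity into two families of independent variables.

\emph{Step 3: moment bounds.} Each component of $Q^kT\zeta$ is Gaussian with $p$-norm at most $C_0s\sqrt p$, for some $C_0\ge1$. Put $C_1=2C_0$ and $p_0=(\delta/(6C_1s))^2$. We prove by induction on $k\le K$ that
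\begin{equation}\label{ind}
\|A^{(k)}_e\|_p\le C_1s\sqrt p\qquad(2\le p\le p_0).
\end{equation}
By Markov's inequality, \eqref{ind} implies
\begin{equation}\label{tail}
\mathbb P\big(|A^{(k)}_e|\ge\delta/2\big)\le3^{-p_0}.
\end{equation}
It also implies $\|\chi A^{(k)}_e\|_p\le6C_1s\sqrt p$ for every $p\ge2$, because this bound exceeds $\delta$ when $p>p_0$.

Assume \eqref{ind} at all levels below $k$. Then for $j\le k$ and $p\ge1$,
\begin{equation}\label{subexp}
\|N^{(j)}_e\|_p\le C_2s^2p,
\end{equation}
where $C_2$ does not depend on $\delta$.

We next bound the means. Let $\mathcal B$ be the event that, for some complex $z$ with $|z|=1$, the noise $z\zeta$ has a coordinate, or produces an error of level below $k$, with norm at least $\delta$. When $|\zeta|_\infty<\delta$, these errors are $C^{K+1}$-Lipschitz in $z$. It then suffices to test the threshold $\delta/2$ at $C^{K+1}/\delta$ points of the circle. Each $z\zeta$ has the law of $\zeta$, and there are at most $C4^K$ edges over all levels. By \eqref{tail} and the Gaussian tail bound,
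\[
\mathbb P(\mathcal B)\le\delta^{-1}C^{K+1}\exp(-c\delta^2/s^2).
\]
Outside $\mathcal B$, no projection enters $N^{(j)}_e(z\zeta)$ for any $|z|\le1$. This follows level by level from the maximum principle. Hence $N^{(j)}_e(z\zeta)$ is holomorphic in $z$ and vanishes at $0$, so its mean over the circle is zero. The event $\mathcal B$ and the law of $\zeta$ are rotation invariant. Therefore $|\E N^{(j)}_e|\le C\,\mathbb P(\mathcal B)$.

The means contribute at most $C2^K\mathbb P(\mathcal B)$ to \eqref{duhamel}. Since $K+1\le c_0/s$, this is below $s^2$ once $c_0$ is small in terms of $\delta$. By \eqref{bern} and \eqref{subexp}, the centered $j$th term has $p$-norm at most $Cs^2(\sqrt p+2^{j-k}p)$. Summing over $j$ gives
\begin{equation}\label{rem}
\|(A^{(k)}-Q^kT\zeta)_e\|_p\le C_3s^2\big((K+1)\sqrt p+p\big),
\end{equation}
with $C_3$ independent of $\delta$. For $p\le p_0$, the right side is at most $C_3(c_0+\delta)s\sqrt p$. Choosing first $\delta$ and then $c_0$ small closes the induction and ensures $p_0\ge8$.

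\emph{Step 4: the final product.} Let
\[
Z=|A^{(K)}|+\sum_{k<K}(|S_k|+|S'_k|).
\]
By \eqref{ind}, $\|Z\|_8\le Cs(K+1)$. Suppose that no projection is active and $Z\le1/4$. Then $U$ is bounded, so $\hat Y=X_i^{-1}UX_0$, and \eqref{prod} gives
\[
U-I=A^{(K)}+\sum_{k<K}(S_k-S'_k)+O(Z^2).
\]
Replace each $A^{(k)}$ in the linear terms by $Q^kT\zeta$. This defines $\sum_ef_eT_e\zeta_e$. By \eqref{rem} and the bound on $Z$, the total remainder has $2$-norm at most $Cs^2(K+1)^2$.

The excluded event has probability at most $Cs^8(K+1)^8$, by \eqref{tail}, the Gaussian tail bound and Markov's inequality for $Z$. Since $\hat Y$ is bounded and the linear term has bounded $4$-norm, H\"older's inequality bounds its contribution by $Cs^2(K+1)^2$ as well.

Finally, the linear parts of $S_k$ and $S'_k$ have coefficients of modulus at most $2^{-k}$, supported in the corner squares of side $2^{k+1}$. The coefficients of $Q^K$ are at most $2^{-K}$. Summing over $k$ gives the bound on $f_e$.
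\end{proof}

\begin{theorem}\label{upper}
Suppose that Assumptions~\ref{top} and~\ref{exc} hold, that $9h$ rounds have been completed, and that $\sigma\log^3(2h)\le c$. In both rotation models, the estimator \eqref{estimator} satisfies
\begin{align*}
\E|\hat{\bm R}_{i0}-\bm R_{i0}|^2&\le C\sigma^2\HR_{i0},\\
\E|\hat{\bm q}_{i0}-\bm q_{i0}|^2&\le CD^2\sigma^2\HR_{i0}.
\end{align*}
\end{theorem}

\begin{proof}
We have $s^2\le C\sigma^2\log(2h)$ and $K+1\le C\log(2h)$. Lemma~\ref{strip} thus applies to every route, with a remainder of $2$-norm at most $C\sigma^2\log^3(2h)\le C\sigma$. By Jensen's inequality, the conditional expectation in \eqref{estimator} preserves this bound.

In the linear term, the conditional expectation replaces the noise of each copy by the original noise, and averages the coefficients over $\Gamma$. A reading of robot $w$ in row $r$ enters only edges incident to nodes of that row occupied by $w$. A column belonging to $E_k^i$ or $E_k^0$ is at least $2^k-1$ columns from both ends of the strip. A column of $\pi$ is at least $h$ columns from both ends. With $\nu_k=\nu_k^i+\nu_k^0$, the averaged coefficient of the reading therefore has norm at most
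\[
C\sum_{k=0}^J\frac{\nu_k(w)}{2^k+r}+C\,\frac{\mathbf 1\{w\in\pi\}}{h+r}.
\]
The original noises are independent, so we sum the squares over $w$ and $r$. The second term contributes at most $C$. For the first, use
\[
\sum_{r\ge0}\frac1{(2^k+r)(2^l+r)}\le C\,\frac{1+|k-l|}{2^{|k-l|/2}}\,2^{-(k+l)/2}.
\]
The fraction on the right is summable in $k-l$. By Cauchy--Schwarz, Lemma~\ref{route} and \eqref{local}, the first term contributes at most
\[
C\sum_{k=0}^J2^{-k}|\nu_k|^2\le C\HR_{i0}.
\]
Since $\HR_{i0}\ge c$, it follows that $\E|\hat X-X_i^{-1}X_0|^2\le C\sigma^2\HR_{i0}$. Projection onto the rotations at most doubles the error of the rotation block. Undoing the scaling gives the factor $D^2$.
\end{proof}

\begin{remark}
Since $\sum_ef_e^2\le C(K+1)$, one random run has mean-square error at most $C\sigma^2\log^2(2h)$. The expectation in \eqref{estimator} can thus be replaced by the mean of $\lceil\log^2(2h)\rceil$ independent runs. Given its route and copies, each run takes $O(h^2)$ operations on matrices of fixed size.
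\end{remark}

\section{Distributed estimation of yaw and height}
The estimator \eqref{estimator} gathers data over many hops. In this section, we show that in the yaw-only model one exchange between neighbors per round suffices for yaw and height. The robots know $n$, $d$, $\sigma$ and their parents in a spanning tree rooted at the anchor.

\subsection{Filter design}
Let $\theta_v[r]\in\mathbb R$ be the accumulated yaw of robot $v$ at the start of round $r$, with rounds now counted forward. Let $\vartheta_v[r]$ be the sum of its earlier yaw readings. The offset $\alpha=\theta-\vartheta$ is a random walk, whose increments we denote by $\xi_v[r]$. Define the incidence matrix $B$ by $(B\alpha)_{vw}=\alpha_w-\alpha_v$, so that $\Lap=B^TB$.

Use \eqref{copies} with $m=1$. If $\hat c,\hat s$ are the complex cosine and sine entries of the link estimate, set
\[
y_{vw}[r]=\arg(\hat c+\mathrm i\hat s)-\vartheta_w[r]+\vartheta_v[r].
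\]
For $\lambda=2d\sin^2\psi$, define $\omega_l=4^l\lambda/(2d)$ and the Fej\'er polynomials $P_l(\lambda)=\sin^2(2^l\psi)/\omega_l$. Then $P_0=1$ and $0\le P_l\le\min\{1,1/\omega_l\}$. The double-angle formula gives
\begin{equation}\label{band}
W_l:=P_l-P_{l+1}=\omega_lP_l^2\le\min\{\omega_l,1/\omega_l\}.
\end{equation}
As in Chebyshev-accelerated consensus~\cite{cheb}, these polynomials can be applied locally. The recursion
\[
z_{j+1}=2(I-\Lap/d)z_j-z_{j-1}+2b,\quad z_0=0,\ z_1=b,
\]
yields $z_{2^l}=4^lP_l(\Lap)b$ in fewer than $2^l$ exchanges.

Let $M=2^L$ with $n\le M<2n$. An \emph{epoch} of $6M$ rounds starts every $3M$ rounds and proceeds as follows.
\begin{enumerate}
\item Each link chooses the branch of $y[r]$ nearest to its previous value.
\item Each link computes the mean $\bar y$ over the first $M$ rounds. In the next $M$ rounds, robot $v$ obtains the signed sum $\hat\alpha_v$ of $\bar y$ along the tree path from the anchor.
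\item From round $M$ on, let $b[r]=B^T(y[r]-\bar y)$. Every level $0\le l<L$ repeats a cycle of $3\cdot2^l$ rounds. It forms the mean $\bar b_l$ over the first $2^l$ rounds, and uses the remaining rounds to compute $o_l=\frac{4^l}{2d}P_l(\Lap)^2\bar b_l$.
\item In the second half of the epoch, the output is
\begin{equation}\label{output}
\hat\theta[r]=\vartheta[r]+\hat\alpha+\sum_{l<L}o_l,
\end{equation}
with the latest completed $o_l$ at each level.
\end{enumerate}
Each robot stores, and sends per round, $O(\log n)$ numbers. Height is treated in the same way without step 1, using the vertical odometry and the real part of the vertical entry of the link estimate.

\subsection{Error analysis}
\begin{theorem}\label{filter}
Consider the yaw-only model under Assumptions~\ref{top} and~\ref{exc}, with $\sigma^2\log n\le c$. For robots $i\ne j$, let $\tilde\theta_{ij}[r]$ be the error of $\hat\theta_i[r]-\hat\theta_j[r]$, reduced to $(-\pi,\pi]$. In every round $r\ge6n$,
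\[
\E\min\{1,\tilde\theta_{ij}[r]^2\}\le C\sigma^2\HR_{ij}.
\]
The same bound holds for the relative height.
\end{theorem}

\begin{proof}
Condition on the event that all complex noises of the epoch have modulus at most a small constant $\rho'$. Its complement has probability at most $Cn^2\exp(-\rho'^2/2\sigma^2)\le C\sigma^2$, which is within the claimed bound. The conditioned noises remain independent and rotation invariant.

By Lemma~\ref{holo}, $y[r]=B\alpha[r]+\eta[r]$ modulo $2\pi$. Here each $\eta_e[r]$ is the imaginary part of a bounded holomorphic function of the noise that vanishes at zero. Thus all entries of $\eta$ and $\xi$ have mean zero and variance at most $C\sigma^2$. For small $\rho'$ they are at most $1/2$ in modulus. Then $B\alpha+\eta$ changes by less than $\pi$ per round, so step 1 keeps the multiple of $2\pi$ constant on each link. It cancels in $y[r]-\bar y$.

Each entry of $\xi$ or $\eta$ is independent of all but $C$ others. A linear combination of them therefore has variance at most $C\sigma^2$ times the sum of its squared coefficients. It suffices to prove the bound $C\HR_{ij}$ when these entries are independent with unit variance.

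Let a bar denote the mean over the first $M$ rounds, and a bar with index $l$ the mean over the window used by $o_l$. Put $\beta=\alpha-\bar\alpha$ and $x=\bm1_i-\bm1_j$. Since $\sum_{l<L}W_l=1-P_L$, the error equals, modulo $2\pi$,
\begin{align*}
\varepsilon&+x^T\sum_{l<L}W_l(\Lap)\big(\bar\beta_l-\beta[r]+\Lap^{-1}B^T\bar\eta_l\big)\\
&-x^TP_L(\Lap)\beta[r]-x^T\big(I-P_L(\Lap)\big)\Lap^{-1}B^T\bar\eta .
\end{align*}
The term $\varepsilon$ is a signed sum of $\bar\eta$ along a tree path. Its variance is at most $n/M\le1\le C\HR_{ij}$.

Expand the other terms in an orthonormal eigenbasis of $\Lap$. The modes are uncorrelated, because $\xi[r]$ has covariance $I$ and $B^T\eta[r]$ has covariance $\Lap$. The window of level $l$ lies within the last $6\cdot2^l$ rounds. A mode with eigenvalue $\lambda>0$ thus has standard deviation at most
\[
C\sum_{l<L}W_l\big(2^{l/2}+(2^l\lambda)^{-1/2}\big)+CP_L\sqrt M+(M\lambda)^{-1/2}.
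\]
The bracket is at most $C\lambda^{-1/4}(\omega_l^{1/4}+\omega_l^{-1/4})$. By \eqref{band}, the sum is at most $C\lambda^{-1/4}$. Likewise,
\[
P_L\sqrt M\le C\lambda^{-1/4}\omega_L^{1/4}\min\{1,1/\omega_L\}\le C\lambda^{-1/4}.
\]
A unit vector of zero sum has two entries differing by at least $n^{-1/2}$, and they are joined by fewer than $n$ links. Hence $\lambda\ge n^{-2}$, and $(M\lambda)^{-1/2}\le\lambda^{-1/4}$. Summing over the modes gives $Cx^T\Lap^{-1/2}x$. The proof for height is the same, without the multiples of $2\pi$.
\end{proof}

\begin{remark}
On a chain or a ring this bound is logarithmic in the distance. It is consistent with the linear growth in~\cite{bamieh,tegling}, because \eqref{output} uses logarithmically many states and a periodic schedule.
\end{remark}

\section{Optimality and examples}
\subsection{Lower bound}
The following bound applies to all estimators, including centralized ones that use future readings.

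\begin{theorem}\label{lower}
Under Assumption~\ref{top}, fix any strictly admissible motion in either rotation model.
\begin{enumerate}
\item[(a)] There is a second admissible motion, differing by vertical shifts of at most $\sigma\sqrt{\HR_{i0}}$, such that every estimator satisfies
\[
|\hat{\bm q}_{i0}-\bm q_{i0}|^2\ge c\sigma^2\HR_{i0}
\]
with probability at least $1/4$ under one of the two motions. In the yaw-only model this holds for the height alone.
\item[(b)] Suppose all robots always stay in a ball of radius $D\ge1$. Then there is a second admissible motion in that ball for which the same conclusion holds with
\[
|\hat{\bm R}_{i0}-\bm R_{i0}|^2\ge c\min\{1,\sigma^2\HR_{i0}/D^2\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\HR=\HR_{i0}$, let $t_*$ be the target instant, and put
\[
\varphi(t)=\HR^{-1/2}\exp\big(-|t-t_*|\Lap^{1/2}\big)\Lap^{-1/2}(\bm1_i-\bm1_0).
\]
Then $\varphi_i(t_*)-\varphi_0(t_*)=\sqrt\HR$. For $0<\lambda\le2d$ we have $\sum_{t\in\mathbb Z}\exp(-2|t|\sqrt\lambda)\le C\lambda^{-1/2}$ and $(1-\exp(-\sqrt\lambda))^2\le\lambda$. Expanding in eigenvectors gives
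\begin{equation}\label{energy}
\sum_t\Big(\varphi(t)^T\Lap\varphi(t)+|\varphi(t+1)-\varphi(t)|^2\Big)\le C .
\end{equation}
Subtract $\varphi_0(t_*)$ from all entries and truncate them to $[0,\sqrt\HR]$. Both properties are preserved.

Define $X'_v(t)=\exp(\epsilon\varphi_v(t)\Xi)X_v(t)$, and let $c_1$ be a small constant. In (a), $\Xi$ generates unit vertical translation and $\epsilon=c_1\sigma$. In (b), $\Xi$ generates rotation at rate $1/D$ about the vertical axis through the center of the ball, and $\epsilon=c_1\min\{\sigma,D/\sqrt\HR\}$.

In both cases $|X_v^{-1}\Xi X_v|\le C$. Each noise-free reading is a smooth function of the relative pose across one link or one time step. It therefore changes by at most $C\epsilon$ times the corresponding difference of $\varphi$. By \eqref{energy}, for small $c_1$ the new motion is admissible, and the two laws of the data have Kullback--Leibler divergence at most $C\epsilon^2/\sigma^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

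In (a) the two targets differ by $\epsilon\sqrt\HR$. In (b) they differ by a rotation through the angle $\epsilon\sqrt\HR/D\le c_1$. No estimate lies strictly within half of this separation from both targets. Hence, under one of the two motions, the error is at least half the separation with probability at least $1/4$.
\end{proof}

\begin{corollary}\label{minimax}
Let Assumption~\ref{top} hold, with $\varsigma\ge16$, $\kappa\le\kappa_0(d,\varsigma)$ and $\sigma\log^3(2h)\le c$. Suppose $9h$ rounds have been completed. Take infima over all estimators, and suprema over admissible motions in a ball of radius $D\ge1$. For every assignment of sensor types, in both rotation models,
\begin{gather*}
\inf\sup\E|\hat{\bm R}_{i0}-\bm R_{i0}|^2\asymp\sigma^2\HR_{i0},\\
c\sigma^2\HR_{i0}\le\inf\sup\E|\hat{\bm q}_{i0}-\bm q_{i0}|^2\le CD^2\sigma^2\HR_{i0}.
\end{gather*}
\end{corollary}

\begin{proof}
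The upper bounds are Theorem~\ref{upper}. For the lower bounds, apply Theorem~\ref{lower} with radius $1$ to the motion of Remark~\ref{exist}. By Lemma~\ref{graph}(a), $\sigma\sqrt{\HR_{i0}}\le3/4$, so both perturbed motions stay in the unit ball.
\end{proof}

\begin{remark}
The worst-case motion above is spatially compact. For a particular widely spread motion, Theorems~\ref{upper} and~\ref{lower} differ by a factor $D^2$. For height in the yaw-only model, Theorems~\ref{filter} and~\ref{lower}(a) match near every strictly admissible motion, with no such factor.
\end{remark}

\subsection{Examples}
Under the hypotheses of Corollary~\ref{minimax}, a chain has optimal mean-square attitude error of order $\sigma^2\log(2h)$, although its effective resistance is $h$. A square grid has error of order $\sigma^2$, by Lemma~\ref{graph}(c).

Finally, join two $\ell\times\ell$ grids by a single chain of $\ell$ robots, and place robot $i$ and the anchor in different grids. Their effective resistance is at least $\ell$, yet Lemma~\ref{graph}(c) again gives an error of order $\sigma^2$. Each grid averages the drift of its own odometers, which leaves time to average the noise on the connecting chain.

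\section{Conclusion}
For heterogeneous swarms of bounded degree with drifting odometry, uniformly excited links and small Gaussian noise, the half-resistance gives the optimal order of the attitude error. It also gives that of the position error in a fixed workspace. Weak connectivity alone limits the growth of the mean-square error to a logarithm of the hop count. In the yaw-only model, a nearest-neighbor filter attains the optimal order for yaw and height. Two questions remain open here: whether the condition $\sigma\log^3(2h)\le c$ can be weakened on general graphs, and whether a filter of logarithmic memory can attain the bound for the entire pose.

\end{document}
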